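\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\pE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\unsat}{unsat}
\newcommand*{\SSD}{\textnormal{\textsc{Superset-Si\-mul\-ta\-ne\-ous-Dipaths}}\xspace}

\title{Simultaneous Paths in Acyclic Digraphs Have No Efficient\\
$o(k)$-Approximation Unless $\FPT=\Wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a digraph with nonnegative arc costs and $k$ possibly overlapping color classes of arcs.
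We look for a cheapest arc set that contains an $s$-$t$ dipath of every color.
Kakimura, Madarasi, Matuschke, and Varga observed that separate shortest paths give a $k$-approximation.
For acyclic digraphs, they proved a hardness factor of $(1-\varepsilon)\ln k$ and solved the problem in polynomial time for fixed~$k$.
Applied to groups of colors, their algorithm gives ratio $k/r$ in time $N^{O(r)}$, where $N$ is the input size.

We give three lower bounds that match this simple method, all of them for planar acyclic digraphs.
Unless $\FPT=\Wone$, no computable ratio $o(k)$ is attainable in time $f(k)N^{O(1)}$, even with unit costs.
If 3SAT with $n$ clauses needs time $2^{n^{1-o(1)}}$, then ratio $k^{1-\gamma}$ is not attainable in time $N^{O(k^{\gamma-\varepsilon})}$ for any fixed $0<\varepsilon<\gamma\le1$.
Unconditionally, for all sufficiently large fixed $r$ and all fixed $k\ge r$, linear and semidefinite relaxations with cost-independent constraints and gap $k/r$ have worst-case size $N^{\Theta(r)}$.
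\end{abstract}

\section{Introduction}

When several commodities use one network, a designer saves money by routing them over common links.
This becomes difficult if each commodity may use only some of the links, because a route that suits one commodity may be unavailable to another.
Kakimura, Madarasi, Matuschke, and Varga~\cite{KMMV} studied this difficulty through the following problem, in which the sets $A_i$ are called \emph{color classes}.
They also allow negative costs; since our subject is approximation, we do not.

\medskip
\noindent \SSD\\
\textit{Input:} a digraph $D=(V,A)$, arc sets $A_1,\ldots,A_k$ whose union is $A$, distinct vertices $s,t$, and costs $c\colon A\to\R_+$.\\
\textit{Problem:} minimize $c(A')$ over the sets $A'\subseteq A$ in which every color class has an $s$-$t$ dipath.
\medskip

We assume that a feasible solution exists, which is easy to test.
We write $N$ for the size of the input, $\OPT$ for the optimum value, and $[n]$ for $\{1,\ldots,n\}$.
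Parallel arcs are allowed, and all algorithms are deterministic.
An algorithm runs in \emph{FPT time} if it takes time $f(k)N^{O(1)}$ for a computable function $f$.

In this paper, we determine how well the problem can be approximated in directed acyclic graphs (DAGs).
There, all commodities meet the arcs in the same order, so a dynamic program can advance several of them together.
As a result, the trivial ratio $k$ can be improved by any constant factor in polynomial time.
We show that, unless $\FPT=\Wone$, constant factors are all that can be gained.

\subsection{Previous work}

Kakimura et al.~\cite{KMMV} noted that the union of $k$ shortest dipaths, one of each color, is a $k$-approximation.
For DAGs, they proved that ratio $(1-\varepsilon)\ln k$ is NP-hard to attain, and they gave an exact algorithm with running time $N^{O(k)}$.

A closely related model was studied earlier by Khodaverdian, Weitz, Wu, and Yosef~\cite{KWWY}; see also~\cite{WKWY}.
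Their reduction from \textsc{LabelCover} shows that, in general digraphs, ratio $k-\varepsilon$ is NP-hard to attain for every fixed $k\ge2$.
Theorem~1.1 of~\cite{KWWY} asserts this for acyclic digraphs as well.
That addition cannot hold unless $\mathrm P=\mathrm{NP}$, because of the exact algorithm just mentioned.
In their construction, each color class is acyclic, but different classes traverse the shared arcs in different orders, so the union has directed cycles in general.
Their result for general digraphs is not affected.

Further lower bounds are inherited from the special case \textsc{DirectedSteinerNetwork}, in which $k$ terminal pairs are to be connected with no restriction on link usage.
Dinur and Manurangsi~\cite{DM} excluded ratio $k^{1/4-o(1)}$ in FPT time under the gap version of the Exponential Time Hypothesis (ETH).
Refutations of ETH were announced in 2026 (see~\cite{SH}), and we use neither version.
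Manurangsi, Rubinstein, and Schramm~\cite{MRS} excluded ratio $o(\sqrt k)$ in FPT time under an average-case assumption, the Strongish Planted Clique Hypothesis.
This special case cannot give an exponent above $1/2$, since it has a polynomial-time $O(k^{1/2+\varepsilon})$-approximation~\cite{CEGS}.

For other problems in DAGs, W{\l}odarczyk~\cite{Wlo} proved that maximizing the number of disjoint paths is $\Wone$-hard to approximate within any constant.
Hajiaghayi and Yun~\cite{HY} recently proved lower bounds for \textsc{DirectedSteinerTree} in each of the three settings that we consider.
That problem, however, admits ratio $O(k^\varepsilon)$ in polynomial time.

\subsection{Our contributions}

Table~\ref{table:summary} lists our results.
The upper bounds follow easily from the algorithm of~\cite{KMMV}; the contribution lies in the lower bounds.

\begin{table}[!ht]
\centering
\renewcommand{\arraystretch}{1.3}
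\begin{tabular}{|c|c|c|c|}
\hline
Target & Sufficient (Thm.~\ref{thm:upper}) & Not sufficient & Assumption\\ \hline\hline
ratio $\varepsilon k$ & time $N^{O(1/\varepsilon)}$ & --- & ---\\ \hline
computable ratio $o(k)$ & --- & FPT time (Thm.~\ref{thm:fpt}) & $\FPT\ne\Wone$\\ \hline
ratio $k^{1-\gamma}$ & time $N^{O(k^\gamma)}$ & time $N^{O(k^{\gamma-\varepsilon})}$ (Thm.~\ref{thm:sh}) & SH\\ \hline
relaxation gap $k/r$ & LP size $N^{O(r)}$ & SDP size below $N^{\kappa r}$ (Thm.~\ref{thm:sdp}) & none\\ \hline
\end{tabular}
\caption{Approximating \SSD in DAGs.
All ratios are at least $1$.
SH is the Satisfiability Hypothesis, stated in Section~\ref{sec:alg}.
In the last row, the constraints do not depend on the costs, $\kappa>0$ is an absolute constant, and the lower bound is for fixed $k\ge r$ with $r$ sufficiently large.}
\label{table:summary}
\end{table}

Our main result is that no computable ratio $o(k)$ can be attained in FPT time unless $\FPT=\Wone$; see Theorem~\ref{thm:fpt}.
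This holds even if the DAG is planar, every arc has cost $1$, and every color class is series-parallel.
Under the same assumption, it follows that a computable ratio is attainable in polynomial time, or in FPT time, exactly when it is $\Omega(k)$; see Corollary~\ref{cor:dichotomy}.
We also show that the price of a better ratio is essentially what the grouping method pays.
For running time this is conditional on SH, and for the size of relaxations it is unconditional; see Theorems~\ref{thm:sh} and~\ref{thm:sdp}.

All three lower bounds come from one reduction, Theorem~\ref{thm:reduction}.
As in~\cite{KWWY}, we glue series-parallel color classes along their expensive arcs.
We compare partial assignments through short Reed--Solomon fingerprints, a way of creating gaps that comes from the distributed PCP framework~\cite{ARW,KLM}.
The step that is new, as far as we know, is to give each color its own time scale.
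Every color repeatedly walks through all constraints of a constraint system, carrying one fingerprint per round.
The slower colors meanwhile stand still, each holding a solution of one constraint.
If a color shares an arc with a slower one at every constraint, then its fingerprint certifies that their solutions fit together.
So, for an unsatisfiable system, \emph{each} color must pay for its own arcs during a fraction of the time that does not depend on $k$.
In particular, the proof of the main result is elementary and uses no PCP theorem.

\section{Hardness results}

We first give the reduction and then apply it to three different constraint systems.

\subsection{The reduction}

A \emph{constraint system} $\Gamma$ with $m$ constraints and arity at most $b$ consists of an ordered set $X$ of Boolean variables, \emph{scopes} $S_1,\ldots,S_m\subseteq X$ of size at most $b$, and explicitly listed \emph{relations} $R_j\subseteq\{0,1\}^{S_j}$.
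We call the elements of $\{0,1\}^{S_j}$ the \emph{local assignments of $j$}.
For $\sigma\in\{0,1\}^X$, let $\viol_\Gamma(\sigma)$ be the number of indices $j$ with $\sigma|_{S_j}\notin R_j$, and let $\unsat(\Gamma)=\min_\sigma\viol_\Gamma(\sigma)$.
By a \emph{series-parallel} digraph, we mean a two-terminal digraph built from single arcs by series and parallel compositions.

\begin{thm}\label{thm:reduction}
Let $\Gamma$ be a constraint system with $m\ge2$ constraints and arity at most $b$, and let $k\ge2$.
In time $2^{O(b+km^2\log(km))}$, one can construct an instance of \SSD with $k$ colors, and integers $T\ge T'>0$, with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}, topsep=2pt, itemsep=0pt]
\item The digraph is planar and acyclic, every color class is series-parallel, and all costs lie in $\{0,1,k\}$.
Only the costs depend on the relations of $\Gamma$.
\item For every $\sigma\in\{0,1\}^X$, there is a feasible solution $A_\sigma$, independent of the relations, such that
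\[ c(A_\sigma)=T'\big(m+(k-1)\viol_\Gamma(\sigma)\big). \]
\item Every feasible solution has cost at least $kT\cdot\unsat(\Gamma)/(2m)$.
\end{enumerate}
\end{thm}

\begin{proof}
We first construct an instance with all the properties except planarity.

\paragraph{Fingerprints.}
Let $d=km^2$ and $Q=k^2d$, and choose a prime $q$ with $Q2^{\lceil b/d\rceil}\le q\le 2Q2^{\lceil b/d\rceil}$.
Then
\[ 2^b\le q^d\le(4Q)^d2^b . \]
Fix a set $\Lambda\subseteq\F_q$ of size $Q$.
We encode a bit string of length at most $b$ by a polynomial over $\F_q$ of degree less than $d$: read the string as an integer, and take its digits in base $q$ as coefficients.
Distinct strings of equal length get distinct polynomials.
For a local assignment $a$ of $j$ and an index $j'\ne j$, let $g^a_{j,j'}$ be the polynomial that encodes the restriction of $a$ to $S_j\cap S_{j'}$.

A \emph{fingerprint} is a vector $y$ over $\F_q$ with one entry $y(\{j,j'\})$ for each two-element subset of $[m]$.
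A local assignment $a$ of $j$ \emph{matches $y$ at $\alpha\in\Lambda$} if
\[ y(\{j,j'\})=g^a_{j,j'}(\alpha)\qquad\text{for all }j'\ne j. \]
Let $Y_\alpha$ be the set of fingerprints that, for every $j\in[m]$, are matched at $\alpha$ by some local assignment of $j$.
For $\sigma\in\{0,1\}^X$, exactly one fingerprint is matched at $\alpha$ by all of $\sigma|_{S_1},\ldots,\sigma|_{S_m}$.
We denote it by $y^{\sigma,\alpha}$; it belongs to $Y_\alpha$.
Since every local assignment extends to some $\sigma$, every local assignment matches some member of $Y_\alpha$ at $\alpha$.

\paragraph{Times and states.}
A \emph{time} is a sequence
\[ \tau=(\alpha_1,j_1,\alpha_2,j_2,\ldots,\alpha_k,j_k)\in(\Lambda\times[m])^k. \]
There are $T=(Qm)^k$ times, and we order them lexicographically.
A \emph{round of color $i$} is the interval of all times with a given prefix $(\alpha_1,j_1,\ldots,\alpha_i)$.
A \emph{visit of color $i$} is the interval of all times with a given prefix $(\alpha_1,j_1,\ldots,\alpha_i,j_i)$.
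Thus a round consists of $m$ visits, one to each constraint; see Figure~\ref{fig:times}.

\begin{figure}[!ht]
\centering
\setlength{\tabcolsep}{4.5pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|*{18}{c|}}
\cline{2-19}
round of color 1, $\alpha_1$ & \multicolumn{18}{c|}{0}\\ \cline{2-19}
visits of color 1, $j_1$ & \multicolumn{6}{c|}{1} & \multicolumn{6}{c|}{2} & \multicolumn{6}{c|}{3}\\ \cline{2-19}
rounds of color 2, $\alpha_2$ & \multicolumn{3}{c|}{0} & \multicolumn{3}{c|}{1} & \multicolumn{3}{c|}{0} & \multicolumn{3}{c|}{1} & \multicolumn{3}{c|}{0} & \multicolumn{3}{c|}{1}\\ \cline{2-19}
visits of color 2, $j_2$ &1&2&3&1&2&3&1&2&3&1&2&3&1&2&3&1&2&3\\ \cline{2-19}
\end{tabular}
\caption{The first round of color 1 for $k=2$ and $m=3$, with $\Lambda$ shortened to $\{0,1\}$.
During a single visit of color 1, color 2 makes a complete round for every point of $\Lambda$.}
\label{fig:times}
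\end{figure}

A \emph{state} is a tuple $(\tau,j,a,y_1,\ldots,y_k)$, where $\tau$ is a time as above, $j\in\{j_1,\ldots,j_k\}$, $a$ is a local assignment of $j$, and, for every $i\in[k]$, the fingerprint $y_i\in Y_{\alpha_i}$ is matched by $a$ at $\alpha_i$.
The state is \emph{available} to the colors $i$ with $j_i=j$.
Each state will be represented by one \emph{state arc}, whose cost is $1$ if $a\in R_j$ and $k$ otherwise.
All other arcs will have cost $0$.

\paragraph{The color classes.}
For each $i\in[k]$, we build a series-parallel digraph $D_i$ in four stages.
\begin{enumerate}[label=(\arabic*), topsep=2pt, itemsep=0pt]
\item For each state available to $i$, take a dipath of three arcs whose middle arc is a copy of the state arc.
For each triple $(\tau,a,y_i)$, compose in parallel the dipaths of the states with these values.
\item For each visit of color $i$ and each $y_i\in Y_{\alpha_i}$, do the following.
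For every local assignment $a$ of $j_i$ that matches $y_i$ at $\alpha_i$, compose in series the digraphs of stage~(1) for $(\tau,a,y_i)$, as $\tau$ runs through the visit in order.
Then compose the results in parallel over all these $a$.
\item For each round of color $i$ and each $y_i\in Y_{\alpha_i}$, compose in series the digraphs of stage~(2) for $y_i$ and the $m$ visits of the round, in order.
Then compose the results in parallel over all $y_i$.
\item Compose in series the digraphs of all rounds of color $i$, in order.
\end{enumerate}
By the properties of $Y_\alpha$ noted above, none of these compositions is empty.
Each state available to $i$ occurs exactly once in $D_i$.
A source-sink dipath in $D_i$ amounts to choosing, for every time, one state available to $i$, subject to two rules:
\begin{enumerate}[label=(\alph*), topsep=2pt, itemsep=0pt]
\item the local assignment $a$ is constant during each visit of color $i$, and
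\item the fingerprint $y_i$ is constant during each round of color $i$.
\end{enumerate}

Take the disjoint union of $D_1,\ldots,D_k$.
Identify the sources to a vertex $s$ and the sinks to a vertex $t$, and identify all copies of each state arc, together with their endpoints.
Let $D$ be the result, and let $A_i$ consist of the arcs coming from $D_i$.
No two vertices of the same $D_i$ are identified, so $A_i$ forms a copy of $D_i$.

The digraph $D$ has layers $0,\ldots,3T$, such that the three-arc dipaths of the $\ell$-th time run from layer $3\ell-3$ to layer $3\ell$.
Hence $D$ is acyclic.
The number of states is at most
\[ Tm2^bq^{k\binom m2}\le Tm2^bq^d\le (Qm)^k\,m\,(4Q)^d\,4^b=2^{O(b+km^2\log(km))}, \]
and each state gives at most $2k+1$ arcs.
The sets $Y_\alpha$ and the states can be found by enumeration within the stated time.
The relations were used only to define the costs.
Let $T'=Q^k\big(m^k-(m-1)^k\big)$.

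\begin{claim}\label{cl:complete}
Property \textnormal{(ii)} holds in $D$.
\end{claim}
\begin{proof}
At time $\tau$, let color $i$ choose the state
$\big(\tau,j_i,\sigma|_{S_{j_i}},y^{\sigma,\alpha_1},\ldots,y^{\sigma,\alpha_k}\big)$.
These choices obey (a) and (b).
Let $A_\sigma$ be the union of the resulting $k$ dipaths.
At any time, colors with equal $j_i$ choose the same state.
So, for each $j\in[m]$, the set $A_\sigma$ has one state arc of constraint $j$ for each time with $j\in\{j_1,\ldots,j_k\}$.
There are $T'$ such times.
These arcs have cost $1$ if $\sigma|_{S_j}\in R_j$ and cost $k$ otherwise.
Summing over $j$ gives the claim.
\end{proof}

\begin{claim}\label{cl:sound}
Property \textnormal{(iii)} holds in $D$.
\end{claim}
\begin{proof}
Let $A'$ be feasible, and choose an $s$-$t$ dipath $P_i\subseteq A'\cap A_i$ for each $i$.
Call a pair $(i,\tau)$ \emph{free} if the state arc of $P_i$ at time $\tau$ has cost $1$ and also lies on $P_h$ for some $h<i$.
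Otherwise, call it \emph{paid}, and charge it to that state arc.
An arc of cost $1$ is charged at most once, namely by the smallest color whose dipath uses it.
An arc of cost $k$ is charged at most $k$ times.
Thus $c(A')$ is at least the number of paid pairs, and it suffices to find $T\cdot\unsat(\Gamma)/(2m)$ paid pairs for each color.

Fix a color $i$ and a prefix $\omega=(\alpha_1,j_1,\ldots,\alpha_{i-1},j_{i-1})$, which is empty if $i=1$.
For $h<i$, all times with prefix $\omega$ lie in one visit of color $h$.
By (a), the dipath $P_h$ uses the same local assignment $a_h$ of $j_h$ at all these times.
In particular, $a_1,\ldots,a_{i-1}$ do not depend on $\alpha_i$.

Call $\alpha\in\Lambda$ \emph{bad} if there are $h<h'<i$ with $j_h\ne j_{h'}$ for which the polynomials
\[ g^{a_h}_{j_h,j_{h'}}\qquad\text{and}\qquad g^{a_{h'}}_{j_{h'},j_h} \]
are distinct but have the same value at $\alpha$.
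At most $\binom k2(d-1)<Q/2$ points are bad.

Fix a point $\alpha$ that is not bad.
By (b), the dipath $P_i$ uses one fingerprint $y_i$ throughout the round with prefix $(\omega,\alpha)$.
Let $J$ be the set of those $j\in[m]$ for which $(i,\tau)$ is free for at least one time $\tau$ with prefix $(\omega,\alpha,j)$.
For each $j\in J$, choose such a time and a color $h(j)<i$ whose dipath shares the state arc of $P_i$ at that time.
The shared state has constraint $j=j_{h(j)}$, local assignment $a_{h(j)}$, and $i$-th fingerprint $y_i$, and its arc has cost $1$.
Hence $a_{h(j)}$ belongs to $R_j$ and matches $y_i$ at $\alpha$.
For distinct $j,j'\in J$, it follows that
\[ g^{a_{h(j)}}_{j,j'}(\alpha)=y_i(\{j,j'\})=g^{a_{h(j')}}_{j',j}(\alpha). \]
Since $\alpha$ is not bad, the two polynomials are equal, that is, $a_{h(j)}$ and $a_{h(j')}$ agree on $S_j\cap S_{j'}$.
The local assignments $a_{h(j)}$ with $j\in J$ therefore extend to a common assignment, which satisfies all constraints in $J$.
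So $m-|J|\ge\unsat(\Gamma)$.

Thus, for every $\omega$ and at least half of the values of $\alpha_i$, there are at least $\unsat(\Gamma)$ values of $j_i$ such that $(i,\tau)$ is paid for all $\tau$ with prefix $(\omega,\alpha_i,j_i)$.
These make up at least an $\unsat(\Gamma)/(2m)$ fraction of all times, as required.
\end{proof}

It remains to make the digraph planar.
The idea is that a crossing between different colors can be replaced by a vertex, because a dipath cannot change its color there.

\begin{claim}\label{cl:planar}
In time polynomial in $k$ and the size of $D$, one can construct a planar DAG whose $i$-th color class is a subdivision of $D_i$, and in which each state arc remains a single arc with the same colors as in $D$.
\end{claim}
\begin{proof}
The state arcs of each time form a perfect matching between two consecutive layers.
Hence $D$ has a topological order in which the head of each state arc immediately follows its tail.
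Call the position of a vertex in this order its \emph{height}.
Subdivide the arcs of each $D_i$ so that every arc increases the height by exactly one.
No state arc is subdivided.

Draw each subdivided $D_i$ separately, with straight arcs, placing its vertices of each height at horizontal coordinates $1,2,\ldots$.
By induction on the series-parallel structure, the vertices of each height can be ordered so that no two arcs cross.
Indeed, the parts of a series composition occupy consecutive ranges of heights.
In a parallel composition, we list the inner vertices of the first part before those of the second part at each height, and so on.

Shifting all vertices of one height horizontally by the same amount preserves their order, so it creates no crossing.
For each state arc $e$ of $D_i$, shift the two heights of its endpoints so that $e$ lies on the vertical axis.
Distinct state arcs use disjoint pairs of heights, so these shifts do not conflict.
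The positions of $s$ and $t$ are the same in all $k$ drawings.

Now superimpose the drawings.
Two segments either coincide or have at most one common point.
Identify coinciding vertices, merge coinciding segments while keeping all their colors, and put a new vertex at each crossing.
The result is planar and has polynomial size, and it is acyclic because all arcs point upward.
Since no drawing crosses itself, the $i$-th color class is a subdivision of $D_i$.

Finally, consider a state arc $e$.
All drawings containing $e$ represent it by the same segment, and none of them crosses that segment.
Every other drawing is unshifted at both heights of $e$, so it passes strictly to the right of $e$.
Thus $e$ remains a single arc with the same colors.
\end{proof}

In the planar digraph, let the state arcs keep their costs, and give cost $0$ to all other arcs.
The $s$-$t$ dipaths of each color correspond to those in $D$, and this correspondence preserves the cost of a union of $k$ dipaths.
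Hence Claims~\ref{cl:complete} and~\ref{cl:sound} carry over, and the theorem follows.
\end{proof}

For lower bounds on algorithms, we use a version with unit costs.

\begin{cor}\label{cor:unit}
For $\Gamma$ and $k$ as in Theorem~\ref{thm:reduction}, one can construct, in time $2^{O(b+km^2\log(km))}$, a positive integer $B$ and an acyclic instance with $c\equiv1$ and $k$ series-parallel color classes such that
\[ \OPT\le B\ \text{ if }\unsat(\Gamma)=0,\qquad\text{and always}\qquad
\OPT\ge\frac{k\cdot\unsat(\Gamma)}{2m(m+1)}\,B. \]
Moreover, we may require either that the digraph be planar, or that the length of its longest dipath be bounded by a computable function of $k$ and $m$.
\end{cor}
\begin{proof}
In the first case, take the planar instance and let $\lambda$ be its number of arcs.
In the second case, take the layered digraph $D$ from the proof above and let $\lambda=2k$.
In both cases, $A_\sigma$ has at most $\lambda T$ arcs of cost $0$.
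Replace each state arc $e$ by a dipath of $\lambda c(e)$ arcs with the same colors, and then set all costs to $1$.
Let $B=\lambda(m+1)T$.

By (ii), a satisfying assignment gives a solution with at most $\lambda mT'+\lambda T\le B$ arcs.
By (iii), every feasible solution has at least $\lambda kT\cdot\unsat(\Gamma)/(2m)$ arcs, which is the stated bound.
In the second case, every dipath has at most $(2+2k^2)T$ arcs.
\end{proof}

\subsection{Approximation algorithms}\label{sec:alg}

We can now prove our main result.

\begin{thm}\label{thm:fpt}
Let $\rho\ge1$ be a computable rational-valued function with $\inf_k\rho(k)/k=0$.
Unless $\FPT=\Wone$, \SSD has no $\rho(k)$-approximation algorithm running in FPT time, even for planar DAGs with $c\equiv1$ and series-parallel color classes.
If planarity is dropped, the same holds when the length of a longest dipath is a second parameter.
\end{thm}
\begin{proof}
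We reduce from the $\Wone$-complete problem \textsc{Clique}, which asks whether a simple graph $G$ on $n$ vertices has a clique of size $p$, where $p\ge3$ is the parameter.
Take $p$ blocks of $\lceil\log_2n\rceil$ Boolean variables.
For each pair of blocks, add a constraint saying that they encode two adjacent vertices of $G$.
The resulting system $\Gamma$ has $m=\binom p2$ constraints and arity $b=2\lceil\log_2n\rceil$.
We have $\unsat(\Gamma)=0$ if $G$ has a clique of size $p$, and $\unsat(\Gamma)\ge1$ otherwise.

Compute the smallest $k\ge2$ with $\rho(k)<k/\big(2m(m+1)\big)$.
It exists, and it depends only on $p$.
Apply Corollary~\ref{cor:unit}.
If $G$ has the clique, then a $\rho(k)$-approximation returns a solution of cost at most $\rho(k)B$.
Otherwise, every solution costs more than $\rho(k)B$.

Since $2^{O(b)}=n^{O(1)}$ with an absolute constant in the exponent, the construction takes time $f'(p)n^{O(1)}$ for a computable function $f'$.
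The parameters of the instance are bounded by computable functions of $p$.
So an approximation in FPT time would give an FPT algorithm for \textsc{Clique}.
\end{proof}

Next, we ask how fast the exponent of $N$ must grow if the ratio is to improve by a power of $k$.
The \emph{Satisfiability Hypothesis} (SH)~\cite{SH}, in the form given in~\cite[Hypothesis~1.4]{HY}, states that there is no $\delta>0$ for which 3SAT with $n$ clauses can be solved in time $2^{O(n^{1-\delta})}$.
It is compatible with $2^{o(n)}$-time algorithms for 3SAT.

We use the quasilinear PCP theorem of Ben-Sasson and Sudan~\cite{BS} and Dinur~\cite{Dinur}.
It provides a constant $\eta>0$ and a polynomial-time map from 3SAT formulas $\varphi$ with $n$ clauses to 3SAT formulas $\psi$ with $M\le n(\log n)^{O(1)}$ clauses.
If $\varphi$ is satisfiable, then so is $\psi$; otherwise, every assignment violates at least $\eta M$ clauses of $\psi$.

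\begin{thm}\label{thm:sh}
Assume SH, and fix $0<\varepsilon<\gamma\le1$.
Then \SSD has no $k^{1-\gamma}$-approximation algorithm with running time $N^{O(k^{\gamma-\varepsilon})}$, even for planar DAGs with $c\equiv1$.
\end{thm}
\begin{proof}
Suppose that such an algorithm exists, and fix a rational $\gamma'$ with $\gamma-\varepsilon<\gamma'<\gamma$.
Given $\varphi$, compute $\psi$.
We may assume that $M$ exceeds any given constant, since otherwise we solve $\psi$ directly.
Let $k=\lceil M^{1/5}\rceil$ and $m=\lceil k^{\gamma'}\rceil\le k$.
Split the clauses of $\psi$ into $m$ groups of size at most $\lceil M/m\rceil\le2M/m$, and regard the conjunction of each group as one constraint.
This system $\Gamma$ has arity at most $b=3\lceil M/m\rceil$.
If $\varphi$ is satisfiable, then $\unsat(\Gamma)=0$, and otherwise $\unsat(\Gamma)\ge\eta m/2$.

Apply Corollary~\ref{cor:unit}.
In the first case $\OPT\le B$, while in the second case
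\[ \OPT\ge\frac{\eta k}{4(m+1)}\,B>k^{1-\gamma}B \]
for large $M$, because $\gamma'<\gamma$.
So the algorithm decides whether $\varphi$ is satisfiable.

We have $km^2\log(km)=O(M^{3/5}\log M)$ and $M/m=\Omega(M^{4/5})$.
Hence the construction time and $N$ are both $2^{O(M/m)}$.
The total running time is
\[ 2^{O(k^{\gamma-\varepsilon}M/m)}\le 2^{O(M^{1-\zeta})},\qquad\text{where }\zeta=(\gamma'-\gamma+\varepsilon)/5>0. \]
This is $2^{O(n^{1-\zeta/2})}$, contradicting SH.
\end{proof}

\subsection{Linear and semidefinite relaxations}

Fix a digraph with its terminals and color classes, and let the costs vary.
A \emph{semidefinite relaxation of size $L$} is a set
\[ K=\{\pi(Z): Z\in\mathcal L,\ Z\succeq0\}\subseteq\R^A \]
that contains the characteristic vector of every feasible solution, where $\mathcal L$ is an affine space of symmetric $L\times L$ matrices and $\pi$ is a linear map.
A \emph{linear relaxation} is the special case of diagonal matrices, that is, a linear program in standard form with $L$ variables.
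The relaxation has \emph{gap at most $\rho$} if $c\cdot x\ge\OPT(c)/\rho$ for all $x\in K$ and all $c\in\R_+^A$.

We need two known results.
The degree of a real function on $\{0,1\}^p$ is the degree of its multilinear representation.

\begin{thm}[Grigoriev~\cite{Gri}, Schoenebeck~\cite{Sch}]\label{thm:xor}
There are a positive integer $\Delta$ and a constant $\beta>0$ such that, for every sufficiently large $p$, some system of $\Delta p$ linear equations over $\F_2$ in $p$ unknowns, with three unknowns per equation, has the following properties.
The number $\nu(z)$ of equations violated by $z$ is at least $\Delta p/4$ for every $z\in\{0,1\}^p$.
Moreover, there is a linear functional $\pE$ on the real functions on $\{0,1\}^p$ such that $\pE[1]=1$, $\pE[\nu]=0$, and $\pE[g^2]\ge0$ whenever $\deg g\le\beta p$.
\end{thm}

For $F\colon\{0,1\}^p\to\R_+$, let $\deg_{\mathrm{sos}}F$ be the least $\ell$ such that $F$ is a sum of squares of functions of degree at most $\ell/2$.
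The \emph{psd rank} of a nonnegative matrix is the least $L$ such that its entries can be written as $\langle Z_i,U_j\rangle$ with positive semidefinite $L\times L$ matrices $Z_i$ for the rows and $U_j$ for the columns.

\begin{thm}[{Lee, Raghavendra, and Steurer~\cite[Theorem~1.8]{LRS}}]\label{thm:lrs}
For every nonzero $F\colon\{0,1\}^p\to\R_+$, there is a constant $C_F>0$ such that the following holds for all $n\ge2p$.
The matrix with rows indexed by the sequences $1\le\sigma_1<\cdots<\sigma_p\le n$, columns indexed by $w\in\{0,1\}^n$, and entries $F(w_{\sigma_1},\ldots,w_{\sigma_p})$ has psd rank at least $C_F(n/\log n)^{(\deg_{\mathrm{sos}}F-2)/4}$.
\end{thm}

\begin{thm}\label{thm:sdp}
There are constants $\kappa>0$ and $r_0$ with the following property.
For all integers $k\ge r\ge r_0$, there are arbitrarily large planar DAGs with $k$ color classes for which every semidefinite relaxation with gap at most $k/r$ has size at least $N^{\kappa r}$.
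\end{thm}
\begin{proof}
Let $p=\lfloor r/(16\Delta)\rfloor$ and $m=\Delta p\le r/16$.
Choose $r_0$ so large that Theorem~\ref{thm:xor} applies to $p$, and that $m\ge2$, $\beta p\ge4$, and $p\ge r/(32\Delta)$.
Take the equations and the function $\nu$ from that theorem.

Let $n$ be a large power of two.
Take $p$ blocks of $\log_2n$ Boolean variables, one block for each unknown, so that an assignment is a sequence $\sigma\in[n]^p$.
Let $S_j$ be the union of the three blocks of the $j$-th equation, and let $b=3\log_2n$.
For $w\in\{0,1\}^n$, write $w_\sigma=(w_{\sigma_1},\ldots,w_{\sigma_p})$.
Let $\Gamma_w$ be the system whose $j$-th constraint says that $w_\sigma$ satisfies the $j$-th equation.
Then $\viol_{\Gamma_w}(\sigma)=\nu(w_\sigma)$, and so $\unsat(\Gamma_w)\ge m/4$.

Apply Theorem~\ref{thm:reduction} to these systems.
They all give the same colored digraph, the same $T$ and $T'$, and the same solutions $A_\sigma$.
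Only the costs $c_w$ depend on $w$.
The digraph has at least $n^3$ state arcs.
As $k$ and $m$ are fixed, we also have $N\le n^C$ for all large $n$, where $C$ is an absolute constant.

Let $K$ be a relaxation of size $L$ with gap at most $k/r$.
By (iii), $\OPT(c_w)\ge kT/8$, and therefore
\begin{equation}\label{eq:valid}
c_w\cdot x\ge rT/8\ge2mT'\qquad\text{for all }x\in K.
\end{equation}
Define $F=(k-1)\nu-m$.
This function is positive, since $\nu\ge m/4$ and $k\ge16m$.
By (ii),
\begin{equation}\label{eq:slack}
c_w(A_\sigma)-2mT'=T'F(w_\sigma).
\end{equation}

We now apply the standard factorization argument~\cite{FMPTW,GPT}.
After restricting all matrices to the span of the ranges of the feasible ones, which does not increase $L$, we may assume that $\mathcal L$ contains a positive definite matrix.
By~\eqref{eq:valid} and strong duality, there are $U_w\succeq0$ and $\mu_w\ge0$ such that
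\[ c_w\cdot\pi(Z)-2mT'=\langle Z,U_w\rangle+\mu_w\qquad\text{for all }Z\in\mathcal L. \]
For each $\sigma$, choose $Z_\sigma\succeq0$ in $\mathcal L$ such that $\pi(Z_\sigma)$ is the characteristic vector of $A_\sigma$.
By~\eqref{eq:slack}, $F(w_\sigma)$ is the inner product of the block diagonal matrices $\operatorname{diag}(Z_\sigma,1)$ and $\operatorname{diag}(U_w,\mu_w)/T'$.
So the matrix in Theorem~\ref{thm:lrs} has psd rank at most $L+1$.

On the other hand, $\pE[F]=-m<0$, which implies $\deg_{\mathrm{sos}}F>2\beta p$.
Theorem~\ref{thm:lrs} gives
\[ L+1\ge C_F(n/\log n)^{(\beta p-1)/2}. \]
The function $F$ does not depend on $n$, and $(\beta p-1)/2>\beta p/4$.
Hence, for all large $n$, we get $L\ge n^{\beta p/4}\ge N^{\kappa r}$ with $\kappa=\beta/(128\Delta C)$.
\end{proof}

\section{Tractable cases}

We finish with the matching upper bounds.
They use the auxiliary digraph of Kakimura et al.~\cite[Theorem~3.3]{KMMV}, which we recall because we also need it as a linear program.

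\begin{thm}\label{thm:upper}
For every integer $r$ with $1\le r\le k$, \SSD in DAGs has a $(k/r)$-approximation algorithm with running time $N^{O(r)}$, and a linear relaxation of size $N^{O(r)}$ with gap at most $k/r$.
\end{thm}
\begin{proof}
Split the colors into $\lceil k/(2r)\rceil\le k/r$ groups of size at most $2r$.
For a group $I$, let $\OPT_I$ be the optimum when only the colors in $I$ need a dipath.
Then $\OPT_I\le\OPT\le\sum_I\OPT_I$.

Define a digraph $\widehat D_I$ on the vertex set $V^I$ as follows.
Let $e=uv$ be an arc, and let $J\subseteq I$ be a nonempty set of colors of $e$.
From each tuple whose coordinates in $J$ equal $u$, add an arc with label $e$ and cost $c(e)$ that changes these coordinates to $v$.
This digraph has size $N^{O(r)}$.

The labels on a dipath from $(s,\ldots,s)$ to $(t,\ldots,t)$ form a solution for $I$, which costs no more than the dipath.
Conversely, given a solution $A'$ for $I$, choose an $s$-$t$ dipath $P_i\subseteq A'\cap A_i$ for each $i\in I$.
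Process the arcs of their union in a topological order of the tails, and for each arc, advance together all colors whose dipaths use it.
This gives a dipath from $(s,\ldots,s)$ to $(t,\ldots,t)$ whose labels are distinct arcs of $A'$.
So a shortest such dipath has cost $\OPT_I$ and yields an optimal solution for $I$.
The union of these solutions over all groups costs at most $(k/r)\OPT$.

For the relaxation, take variables $x\in\R_+^A$ and, for each group $I$, a unit flow from $(s,\ldots,s)$ to $(t,\ldots,t)$ in $\widehat D_I$.
For each $I$ and $e$, require $x_e$ to be at least the total flow on the arcs of $\widehat D_I$ with label $e$.
By the previous paragraph, the characteristic vector of every feasible solution extends to a solution of this program.
Every solution of the program satisfies $c\cdot x\ge\OPT_I$ for each $I$, and hence $\OPT\le(k/r)\,c\cdot x$.
\end{proof}

Together with Theorem~\ref{thm:fpt}, this determines which ratios in terms of $k$ are attainable.

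\begin{cor}\label{cor:dichotomy}
Assume $\FPT\ne\Wone$, and let $\rho\ge1$ be a computable rational-valued function.
For \SSD in DAGs, the following are equivalent:
\begin{enumerate}[label=\textnormal{(\arabic*)}, topsep=2pt, itemsep=0pt]
\item there is a $\rho(k)$-approximation algorithm running in polynomial time;
\item there is a $\rho(k)$-approximation algorithm running in FPT time;
\item $\inf_k\rho(k)/k>0$.
\end{enumerate}
The same holds for planar DAGs with $c\equiv1$.
\end{cor}
\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem~\ref{thm:fpt}.
If (3) holds, fix an integer $r$ with $\rho(k)\ge k/r$ for all $k$.
Theorem~\ref{thm:upper}, applied with $\min\{r,k\}$ in place of $r$, gives ratio $\max\{1,k/r\}\le\rho(k)$ in polynomial time.
\end{proof}

\end{document}
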